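# The Minimax Regret of Learning to Select-Rank for Every Profile of Position Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

An online platform that displays $K$ of its $N$ items usually values the top of the list more than the bottom. Wang et al. (2024) model this task as a generalized linear bandit with $d$-dimensional contexts and item-specific position effects. They prove regret $\tilde O(c_1d\sqrt{NKT})$, where $c_1\ge\dots\ge c_K$ measure the sensitivity of the reward to each position. For $N\ge K^2$, $d\ge20\log N$ and horizons beyond a burn-in, we determine the minimax regret for every profile $c$, up to logarithmic factors. It ranges from $\|c\|_1\sqrt{dNT/K}$ to $\|c\|_2\sqrt{dNT}$, and at intermediate horizons it can grow with any exponent in $[1/2,2/3]$. The rate is attained by testing random items in cheap slots, and upper confidence rules can miss it by a factor of $\sqrt K$. We also show that the bound $\tilde O(\|c\|_1d\sqrt T)$ for $N=K$ fails when the weights belong to positions.

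## 1 Introduction

Online stores and streaming services reach their users through ranked lists. Every slot of a list both earns reward and produces feedback on the item it holds. Objectives such as discounted gain give most of their weight to the first slots, so the last slots may be a cheap place to learn.

Wang et al. (2024) propose a model in which this trade-off can be studied. Each item has its own embedding and its own position effect, and the reward of a list is $c_k$-Lipschitz in its $k$-th response. Their Upper Confidence Ranking (UCR) algorithm comes with the bound $\tilde O(\max_kc_k\cdot d\sqrt{NKT})$. For $N=K$ they state $\tilde O(\sum_kc_k\cdot d\sqrt T)$.

These bounds leave the correct dependence on $c$ open. If feedback from all $K$ slots were free, one would expect $\|c\|_1\sqrt{dNT/K}$. If an item could be tested only where it might be the best choice, one would expect $\|c\|_2\sqrt{dNT}$. In general neither guess is right. Our contributions are the following.

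- We prove a lower bound for every profile $c$, given by a convex program over the slots in which the platform experiments. Embeddings and position effects contribute separate terms, and either can dominate.
- We give an algorithm that matches it up to logarithmic factors. Its guarantee improves on that of UCR by a factor of up to $K\sqrt d$.
- We show that optimistic index rules can be polynomially suboptimal.
- We construct an example showing that the condition $N\ge K^2$ cannot be dropped, and that $\sum_kc_k$ is not the right constant for position weights when $N=K$.

### 1.1 Related Works

With equal weights and no contexts, the rate $\sqrt{NKT}$ is known (Kveton et al., 2015; Lattimore et al., 2018). Contextual versions are studied by Takemura et al. (2021), Zierahn et al. (2023) and Qin and Zhang (2026). Chen et al. (2026) obtain optimal rates for position effects in multinomial logit bandits. For equal weights our formula gives the expected rate $\sqrt{dNKT}$. Our subject is unequal weights.

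For weighted lists, Krishnamurthy et al. (2016) prove upper bounds against a finite policy class. The closest lower bounds are those of Merlis and Mannor (2020), which involve an $\ell_2$ norm of the reward gradient. They use a restricted action set and rewards that ignore order, and they leave ordered rewards open. We know of no earlier matching bounds for a general profile when all lists are allowed.

The benefit of exploring in the last slot appears in the asymptotic, instance-dependent results of Combes et al. (2015) and Lagrée et al. (2016). Seldin et al. (2014) obtain the rate $\sqrt{NT/K}$ for $K$ free observations per round, and a $T^{2/3}$ rate for paid observations. These are the non-contextual counterparts of a profile with one dominant slot. Other failures of optimism are shown by Lattimore and Szepesvári (2017) and Wen et al. (2025).

Finally, we borrow several tools. Choosing the design without looking at the outcomes used for estimation goes back to Auer (2002); see Zanette et al. (2021) for i.i.d. contexts. Our fixed-design lemma follows Li et al. (2017) and Jun et al. (2021). We also use the determinant potential of Abbasi-Yadkori et al. (2011) and Assouad's method.

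## 2 Problem Setup

Let $N\ge K\ge2$ and $T\ge2$. In round $t$ the platform sees an i.i.d. context $X_t\in\mathbb R^d$ and displays a list $a_t=(a_{t,1},\dots,a_{t,K})$ of distinct items. It then observes one outcome for each slot. If $r(x,a)$ is the reward of a list and $a^*(x)$ maximizes it, the regret is
$$R_T=\mathbb E\sum_{t=1}^T\big[r(X_t,a^*(X_t))-r(X_t,a_t)\big].$$

### 2.1 User Satisfaction Model

Put $u_k=k/K-1/2$ and $z_k(x)=(u_k,x)$. Item $j$ has an unknown parameter $\theta_j=(\alpha_j,\beta_j)$, made of a position effect and an embedding. Its *score* in slot $k$ is $\theta_j^\top z_k(x)$.

Given the context and the list, outcomes are drawn independently from a known exponential family with unit dispersion, whose natural parameter is the score. Their means are $\mu_j(x,k)=f(\theta_j^\top z_k(x))$.

**Assumption 2.1 (Contexts).** Almost surely, $\|X\|\le\sqrt3/2$ and all scores lie in $[-1,1]$. Also $\mathbb E[XX^\top]\succeq\lambda_0I$ for a known $\lambda_0>0$.

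**Assumption 2.2 (Outcomes).** For scores in $[-1,1]$ we have $0<\kappa\le f'\le M_1$ and $|f''|\le M_2$, and the centered outcome is $\sigma^2$-sub-Gaussian.

Logistic and Gaussian outcomes both qualify. Outside $[-1,1]$ we replace $f$ by its tangent lines at $\pm1$. The outcome laws at two scores $y,y'\in[-1,1]$ satisfy
$$\mathrm{KL}(y,y')\le M_1(y-y')^2/2.\tag{1}$$
The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\kappa,M_1,\sigma$. Tildes also hide powers of $L=3\log(4dNT)$.

### 2.2 Reward Structure and the Price of Exploration

The reward is
$$r(x,a)=H\Big(\sum_{k=1}^Kg_k\big(\mu_{a_k}(x,k)\big)\Big),$$
where $H$ and the $g_k$ are known and nondecreasing. We assume that it is $c_k$-Lipschitz in the $k$-th mean, with $c_1\ge\dots\ge c_K\ge0$. As in the matching step of UCR, $g_k$ belongs to position $k$.

**Example 2.3 (Weighted sum).** The reward $\sum_kc_k\mu_{a_k}(x,k)$ has profile $c$. We write $\mathcal R^*(c)$ for its minimax regret over all instances with $\lambda_0=1/(8d)$. This is the best conditioning possible, up to a constant.

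For $p\in[0,1]^K$, think of $p_k$ as the frequency of experiments in slot $k$. Define
$$n(p)=\sum_kp_k,\qquad s(p)=\min_{y}\sum_kp_k(u_k-y)^2,\qquad\Gamma(\nu)=\max_{m\in[K]}\frac{m\,c_m}{\sqrt{m+\nu}}.$$
Thus $n(p)$ counts experiments and $s(p)$ measures their spread over positions. Our rate is $\Phi^*=\min_{p\in[0,1]^K}\Phi(p)$, where
$$\boxed{\ \Phi(p)=T\langle c,p\rangle+\sqrt{dNT}\,\Gamma(n(p))+\sqrt{NT}\,\Gamma(s(p)).\ }$$
The three terms are the cost of the experiments, the loss from unknown embeddings, and the loss from unknown position effects.

The function $\Gamma$ is convex and nonincreasing and $s$ is concave, so $\Phi$ is convex. The definition of $\Gamma$ gives
$$\Gamma(\nu/b)\le\sqrt b\,\Gamma(\nu)\quad(b\ge1),\qquad c_k\le\Gamma(\nu)\Big(\frac1{\sqrt k}+\frac{\sqrt\nu}k\Big).\tag{2}$$
Since $\sum_{k\le K}1/k\le L$, the extreme values of $\Gamma$ satisfy
$$\Gamma(0)\le\|c\|_2\le\sqrt L\,\Gamma(0),\qquad\Gamma(K)\le\|c\|_1/\sqrt K\le2L\,\Gamma(K).\tag{3}$$

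## 3 Cheap-Slot Ranking: A Minimax Learning-to-Rank Algorithm

The algorithm runs in epochs and keeps its estimates fixed within each one. Set
$$\xi=\frac{2\sigma}\kappa\sqrt{2L},\qquad\Lambda=\max\Big\{8L,\ \frac{M_2^2\xi^2(d+1)}{\kappa^2}\Big\},\qquad T_0=\Big\lceil\frac{72N\Lambda}{K\lambda_0}\Big\rceil.$$
For a family of matrices $V=(V_j)_{j\in[N]}$, define the width of a list by
$$B_V(x,a)=M_1\xi\sum_kc_k\|z_k(x)\|_{V_{a_k}^{-1}}.$$

**Algorithm 1 (Cheap-Slot Ranking, with input $p$).** For epochs $e=0,1,2,\dots$:

1. Display $T_0$ uniformly random lists. Then set $V_j=\Lambda I$ for all $j$.
2. If $e\ge1$, play $2^e$ *main rounds* as follows.
   - Using $\hat r$ and $\bar V$ from the previous epoch, compute
   $$\hat a_t\in\arg\max_a\big\{\hat r(X_t,a)-B_{\bar V}(X_t,a)+4B_V(X_t,a)\big\}.\tag{4}$$
   - *Open* each slot $k$ independently with probability $p_k/2$. Each closed slot keeps its item from $\hat a_t$.
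   - Draw a uniformly random list. For each open slot $k$, its $k$-th entry is *nominated* for that slot.
   - Display each nominee in its slot, unless it already occupies a closed slot. Call that exception a *collision*. Fill any empty slots with the unused items of smallest index.
   - Add $z_k(X_t)z_k(X_t)^\top$ to $V_{a_{t,k}}$ for every $k$.
3. For each $j$, solve $\sum_i(f(\hat\theta_j^\top z_i)-Y_i)z_i=0$ over all displays of $j$ in this epoch, taking $\hat\theta_j=0$ if the design is singular. Let $\hat r$ be the plug-in reward, and set $\bar V=V$.

Rule (4) is pessimistic about the old estimate and rewards information for the next one. When $H$ is affine, it is a single maximum weight bipartite matching. For other $H$ the regret bound below still holds, but we make no claim of computational efficiency.

## 4 Main Results on Cumulative Regret

**Theorem 4.1 (Lower bound).** Let $N\ge2K$, $d\ge20\log N$ and $T\ge dN$. For every profile $c$ and every outcome family satisfying Assumption 2.2,
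$$\mathcal R^*(c)\gtrsim\Phi^*.$$

**Theorem 4.2 (Upper bound).** Under Assumptions 2.1 and 2.2, for every reward with profile $c$ and every $p\in[0,1]^K$, Algorithm 1 satisfies
$$R_T\lesssim L^{3/2}\Big[\Phi(p)+\sqrt{Kn(p)T}\,\Gamma(s(p))\Big]+L^{5/2}\|c\|_1\frac{N(1+M_2^2d)}{K\lambda_0}.$$

**Corollary 4.3 (Minimax regret).** If $N\ge K^2$, $d\ge20\log N$ and $T\ge dN\max\{1,M_2^4d^2/K\}$, then
$$\mathcal R^*(c)=\tilde\Theta(\Phi^*).$$

Indeed, $Kn(p)\le N$, so the second term in the bracket is at most $\Phi(p)$. The last term is $\tilde O(\|c\|_1\sqrt{dNT/K})$, which is $\tilde O(\Phi^*)$ by (3).

For a linear link the corollary covers every $T\ge dN$. It also shows that, up to logarithms, the weighted sum is the hardest reward with a given profile.

We next consider optimism for the weighted sum. Let $V_{t,j}$ be $I$ plus the design matrix of item $j$ before round $t$. Call a policy *$\chi$-optimistic after $T_1$* if, for $t>T_1$, it maximizes $\sum_kc_kU_t(a_k,k)$, where on every instance, with probability at least $1-1/K$,
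$$0\le U_t(j,k)-\mu_j(X_t,k)\le\chi\|z_k(X_t)\|_{V_{t,j}^{-1}}\quad\text{for all }t>T_1,\ j,\ k.$$
The analysis of UCR rests on this property, with $\chi^2=\tilde O(d)$.

**Proposition 4.4 (Optimism).** In the setting of Theorem 4.1, let $c_K>0$ and $T\ge KT_1+(1+\chi^2)dN\log T$. Every such policy has worst-case regret $\gtrsim\Gamma(0)\sqrt{dNT}=\tilde\Omega(\|c\|_2\sqrt{dNT})$.

Small catalogues have a further source of regret. An item that is already on the list must be moved before its position effect can be learned.

**Proposition 4.5 (Small catalogues).** Let $N\ge K\ge16$, $d\ge1$ and $T\ge K^3$, and fix an integer $\ell\in[K/2,K]$. Put $c_1=1$, $c_k=1/K$ for $2\le k\le\ell$, and $c_k=0$ for $k>\ell$. Let $H$ be the identity and $g_k=\kappa c_kf^{-1}$, so that the reward has profile $c$. Every policy has worst-case regret $\gtrsim\sqrt{KT}$.

This has two consequences.

First, take $N=K=\ell$ and $d=1$. Then $\|c\|_1<2$, so no algorithm achieves $\tilde O(\|c\|_1d\sqrt T)$. The proof of that bound in Wang et al. (2024) attaches $g_k$ to *item* $k$. The bound does not extend to the position weights used in their matching step.

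Second, take $\ell=\lceil K/2\rceil$ and the identity link. Setting $p_k=1$ on the zero-weight slots gives $\Phi^*\lesssim\sqrt{dNT/K}$. Hence Corollary 4.3 fails when $dN$ is polynomially smaller than $K^2$.

### 4.1 Proof Sketch of Theorems 4.1 and 4.2

For the lower bound, each user type has $m$ items of uncertain value, and those items are poor for everyone else. The platform must either learn slowly or pay to show them to the wrong users. We hide the uncertainty first in the embeddings and then in the position effects. In the second case, scores rotate about a pivot position, chosen by a minimax argument so that affordable experiments reveal little.

The upper bound has three steps. We may assume $T_0\le T$, since otherwise it is trivial. We run the algorithm through epoch $\lceil\log_2T\rceil$, which only increases the regret. Each epoch then has at most $2T$ main rounds, and there are at most $4T$ in total.

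Step (i) gives confidence bounds with no factor of $\sqrt d$.

**Lemma 4.6.** In each main round $t$, with probability at least $1-1/T$, every list $a$ satisfies $|\hat r(X_t,a)-r(X_t,a)|\le B_{\bar V}(X_t,a)$.

Step (ii) bounds the widths of the displayed items. Write $w_{t,k}=\|z_k(X_t)\|_{V_{a_{t,k}}^{-1}}$, evaluated before the update of round $t$. Abbreviate $n=n(p)$ and $s=s(p)$.

**Proposition 4.7.** Number the main rounds of epoch $e$ from $1$. If $2\tau\le2^e$, then
$$\mathbb E\sum_{t=\tau+1}^{2\tau}\sum_kc_kw_{t,k}\lesssim L\sqrt{dN\tau}\,\Gamma(n)+L\sqrt{(N+Kn)\tau}\,\Gamma(s)+\|c\|_1.$$

In step (iii), rule (4) makes the widths of the optimal list telescope across epochs. Complete proofs are in the appendices.

## 5 Regret for Common Profiles

Assume the conditions of Corollary 4.3, and suppose first that $c_{\lceil K/2\rceil}\lesssim c_K$. Taking $p_k=\nu/K$ for $k\ge K/2$, and zero otherwise, gives $n(p)\asymp s(p)\asymp\nu$. Every $p$ has $\langle c,p\rangle\ge c_Kn(p)$. Therefore
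$$\Phi^*\asymp\min_{0\le\nu\le K}\big\{c_K\nu T+\sqrt{dNT}\,\Gamma(\nu)\big\}.$$
The table evaluates this minimum. Here $\vartheta=T/(dNK^{2\gamma})$, and constants may depend on $\gamma$. In every row the UCR bound is $\tilde O(d\sqrt{NKT})$.

| Weights $c_k$ | Order of $\Gamma(\nu)$ | Order of $\Phi^*/\sqrt{dNT}$ |
|---|---|---|
| $\mathbf 1\{k\le m\}$, $m<K/2$ | $m/\sqrt{m+\nu}$ | $m/\sqrt K$ |
| $k^{-\gamma}$, $0\le\gamma\le\frac12$ | $K^{1/2-\gamma}$ | $K^{1/2-\gamma}$ |
| $k^{-\gamma}$, $\frac12<\gamma\le1$ | $(1+\nu)^{1/2-\gamma}$ | $\min\{1,\vartheta^{(2\gamma-1)/(4\gamma+2)}\}$ |
| $k^{-\gamma}$, $\gamma>1$ | $(1+\nu)^{-1/2}$ | $\min\{1,\max\{\vartheta^{1/6},K^{-1/2}\}\}$ |

**Every exponent from $1/2$ to $2/3$ occurs.** In the third row the regret grows as $T^{2\gamma/(2\gamma+1)}$ until $T=dNK^{2\gamma}$, and as $\sqrt T$ afterwards.

**Optimism can lose a factor of $\sqrt K$.** Take $\gamma=2$ and $T=dNK$. The minimax regret is $\tilde O(\sqrt{dNT/K})$. Proposition 4.4 forces $\Omega(\sqrt{dNT})$ whenever $T_1\le dN/2$ and $K\ge2(1+\chi^2)\log T$.

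**The position effects can cost more than the embeddings.** Let $c_1=1$, let the last $\lfloor K^{2/3}\rfloor$ weights vanish, and let the others be $1/K$. Take $T\ge NK^2$. If $p$ has mass at least $1$ outside the free slots, then $T\langle c,p\rangle\ge\sqrt{NT}$. Otherwise $s(p)\le2$. Either way $\Phi(p)\gtrsim\sqrt{NT}$. Yet using the free slots makes the first two terms $O(K^{-1/3}\sqrt{dNT})$. So for $d\ll K^{2/3}$, the $N$ position effects determine the rate.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. JMLR.
- Chen, Dai, Lyu, Zhou (2026). Learning in position-aware multinomial logit bandits. arXiv:2605.17238.
- Combes, Magureanu, Proutiere, Laroche (2015). Learning to rank: Regret lower bounds and efficient algorithms. SIGMETRICS.
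- Jun, Jain, Mason, Nassif (2021). Improved confidence bounds for the linear logistic model and applications to bandits. ICML.
- Krishnamurthy, Agarwal, Dudík (2016). Contextual semibandits via supervised learning oracles. NeurIPS.
- Kveton, Wen, Ashkan, Szepesvári (2015). Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS.
- Lagrée, Vernade, Cappé (2016). Multiple-play bandits in the position-based model. NeurIPS.
- Lattimore, Kveton, Li, Szepesvári (2018). TopRank: A practical algorithm for online stochastic ranking. NeurIPS.
- Lattimore, Szepesvári (2017). The end of optimism? AISTATS.
- Li, Lu, Zhou (2017). Provably optimal algorithms for generalized linear contextual bandits. ICML.
- Merlis, Mannor (2020). Tight lower bounds for combinatorial multi-armed bandits. COLT.
- Qin, Zhang (2026). Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686.
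- Seldin, Bartlett, Crammer, Abbasi-Yadkori (2014). Prediction with limited advice and multiarmed bandits with paid observations. ICML.
- Takemura et al. (2021). Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. AAAI.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics.
- Wang, Dong, Jin, Zhan, Zhou (2024). Adaptively learning to select-rank in online platforms. ICML. arXiv:2406.05017.
- Wen, Han, Zhou (2025). Optimal arm elimination algorithms for combinatorial bandits. arXiv:2510.23992.
- Zanette, Dong, Lee, Brunskill (2021). Design of experiments for stochastic contextual linear bandits. NeurIPS.
- Zierahn, van der Hoeven, Cesa-Bianchi, Neu (2023). Nonstochastic contextual combinatorial bandits. AISTATS.

## A Omitted Technical Proofs

### A.1 The Hard Instances

Assume the hypotheses of Theorem 4.1. Fix $m\in[K]$ and $\nu\ge0$, and put
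$$G=\lfloor(N-K)/m\rfloor,\qquad q=\lceil8\log N\rceil,\qquad d'=d-q-1.$$
Then $Gm\ge N/4$ and $d'\ge d/2$.

**Contexts.** Choose $\phi_1,\dots,\phi_G\in\{\pm q^{-1/2}\}^q$ with pairwise inner products at most $1/2$. They can be chosen one at a time, because a random vector violates a given constraint with probability at most $e^{-q/8}\le1/N$.

Let $X=\frac12(1,\phi,\psi)$, with $\phi$ and $\psi$ independent. The vector $\psi$ is uniform on the signed coordinate vectors of $\mathbb R^{d'}$. With probability $1/2$, $\phi$ is uniform on $\{\phi_1,\dots,\phi_G\}$. Otherwise it is uniform on the signed coordinate vectors of $\mathbb R^q$. Then $\|X\|=\sqrt3/2$, and the second case alone gives $\mathbb E[XX^\top]\succeq I/(8d)$.

**Items.** There are $K$ *staples* of score $0$, and $G$ groups of $m$ items each. Any leftover item has score $-1/8$. Item $j$ of group $g$ has score
$$\tfrac14(\langle\phi_g,\phi\rangle-1)+\epsilon h_k\varsigma_j$$
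in slot $k$. The sign $\varsigma_j$ and the shape $h$ come from one of two families.

- **Family E (embeddings).** Here $h_k=1$ and $\varsigma_j=\langle\omega_j,\psi\rangle$, with $\omega_j\in\{\pm1\}^{d'}$. Put $d_*=d'$.
- **Family P (position effects).** Here $h_k=y-u_k$ for a pivot $y\in[0,1/2]$, and $\varsigma_j=\omega_j\in\{\pm1\}$. We require $m\le K/4$ and put $d_*=1$.

In both families the score is linear in $z_k(X)$, the shape $h$ is nonincreasing, $|h_k|\le1$, and $h_m\ge1/4$. Set
$$\epsilon=\epsilon_0\sqrt{\frac{d_*N}{T(m+\nu)}},\qquad\epsilon_0=\min\Big\{\frac1{16},\frac1{4\sqrt{M_1}}\Big\}.$$
Since $T\ge dN$, we have $\epsilon\le1/16$, so Assumption 2.1 holds. If $T\ge d^2N$, the parameter vectors also have norm $O(1)$.

When $\phi=\phi_g$, call the items of group $g$ *native*. Call an item *foreign* if it is neither native nor a staple. Foreign items have score at most $-1/16$.

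**Lemma A.1.** Fix a policy and draw $\omega$ uniformly. Let $\bar R$ be the expected regret, and let $p_k$ be the expected fraction of rounds in which slot $k$ holds a foreign item. Then:

(a) $\bar R\ge\kappa T\langle c,p\rangle/16$.

(b) If $\sum_kp_kh_k^2\le\nu$, then $\bar R\gtrsim\sqrt{d_*NT}\,mc_m/\sqrt{m+\nu}$.

*Proof.* Fix a context and a list $a$. Call a native item positive or negative according to $\varsigma_j$, and let $m_+$ be the number of positive ones. Put
$$v_k=c_k\big[f(\epsilon\max\{h_k,0\})-f(0)\big],\qquad v_{K+1}=0.$$
This sequence is nonincreasing, and $v_m\ge\kappa c_m\epsilon/4$.

We compare $a$ with the following list. The positive items fill slots $1,\dots,m_+$. Any negative item that $a$ shows in a slot with $h_k<0$ stays there; such slots lie beyond $m$. Staples fill the remaining slots. This comparison shows that the regret of $a$ is at least
$$\sum_{k\le m_+}v_k-\sum_{k:\,a_k\text{ positive}}v_k+\frac\kappa{M_1}\sum_{k:\,a_k\text{ negative}}v_k+\frac\kappa{16}\sum_{k:\,a_k\text{ foreign}}c_k.$$
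By summation by parts, the first three terms equal
$$\sum_{l=1}^K(v_l-v_{l+1})\Big[\min\{l,m_+\}-\#\{\text{positive in top }l\}+\frac\kappa{M_1}\#\{\text{negative in top }l\}\Big].$$
Every bracket is nonnegative, which proves (a).

For $l\ge m$, consider the rule that guesses a native item to be positive exactly when it is in the top $l$ slots. The $l$-th bracket is at least $\kappa/M_1$ times the number of errors of this rule.

Let $P_\omega$ be the law of the whole interaction, and let $\omega^i$ be $\omega$ with bit $i$ flipped. Given the context, each outcome depends on at most one bit. At most $m$ native items are shown per round. The chain rule and (1) therefore give
$$\sum_i\mathbb E_\omega\mathrm{KL}(P_\omega,P_{\omega^i})\le2M_1\epsilon^2T\Big(m+\sum_kp_kh_k^2\Big)\le2M_1\epsilon_0^2d_*N.$$
There are $Gmd_*\ge d_*N/4$ bits, so the average divergence is at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

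The context $X_t$ is independent of the past and of $\omega$. It makes a given bit $i$ determine the sign of a native item with probability $1/(2Gd_*)$. Given such a context, the guess of that sign is wrong with probability at least $\frac12(1-\mathbb E_\omega\mathrm{TV}(P_\omega,P_{\omega^i}))$. Summing over bits, each rule makes at least $m/8$ errors per round in expectation. Hence
$$\bar R\ge T\cdot\frac\kappa{M_1}\cdot v_m\cdot\frac m8\ge\frac{\kappa^2}{32M_1}Tmc_m\epsilon,$$
which is (b). ∎

### A.2 Proof of Theorem 4.1

Let $\mathcal B=\{p\in[0,1]^K:T\langle c,p\rangle\le\Phi^*/2\}$, and let $\bar n$ and $\bar s$ be the maxima of $n$ and $s$ on $\mathcal B$. Fix a policy with worst-case regret $R$. We may assume $R<\kappa\Phi^*/32$. By Lemma A.1(a), its vector $p$ then lies in $\mathcal B$ for every family above.

Family E with $\nu=\bar n$ and the best $m$ gives
$$R\gtrsim\sqrt{dNT}\,\Gamma(\bar n).\tag{5}$$
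We next show that
$$R\gtrsim\sqrt{NT}\,\Gamma(\bar s).\tag{6}$$
The function $\sum_kp_k(u_k-y)^2$ is linear in $p\in\mathcal B$ and convex in $y\in[-1/2,1/2]$. By the minimax theorem, a single $y$ satisfies $\sum_kp_k(u_k-y)^2\le\bar s$ for all $p\in\mathcal B$. Let $m$ attain $\Gamma(\bar s)$. There are three cases.

- If $y\ge0$ and $m\le K/4$, Family P with $\nu=\bar s$ gives (6).
- If $m>K/4$, then $m+\bar n\le5m$. Hence $\Gamma(\bar s)\le\sqrt5\,\Gamma(\bar n)$, and (5) implies (6).
- If $y<0$, sort a maximizer of $n$ into nondecreasing order. It stays in $\mathcal B$, because $c$ is nonincreasing. It puts mass at least $\bar n/4$ on the slots $k>3K/4$, where $u_k-y>1/4$. Thus $\bar s\ge\bar n/64$, and (2) and (5) imply (6).

Finally, let $p\in\mathcal B$ be the average of a maximizer of $n$ and a maximizer of $s$. Then $n(p)\ge\bar n/2$ and $s(p)\ge\bar s/2$, so (2) gives
$$\Phi^*\le\Phi(p)\le\frac{\Phi^*}2+\sqrt2\Big[\sqrt{dNT}\,\Gamma(\bar n)+\sqrt{NT}\,\Gamma(\bar s)\Big].$$
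With (5) and (6), this yields $R\gtrsim\Phi^*$. ∎

### A.3 Proof of Theorem 4.2

Consider a main round $t$ of epoch $e$, and suppress the argument $X_t$. On the event of Lemma 4.6, rule (4) gives
$$r(\hat a_t)+4B_V(\hat a_t)\ge\hat r(\hat a_t)-B_{\bar V}(\hat a_t)+4B_V(\hat a_t)\ge r(a^*)-2B_{\bar V}(a^*)+4B_V(a^*).\tag{7}$$
Reward differences and widths are always $\lesssim\|c\|_1$, because $\xi/\sqrt\Lambda\lesssim1$. The rounds in which the event fails thus contribute $O(\|c\|_1)$ in total, in expectation.

Let $b_e$ be the expectation of $B_V(X,a^*(X))$, where $V$ is taken at the end of epoch $e$ and $X$ is a fresh context. Since $X_t$ is independent of the past, $\mathbb EB_{\bar V}(a^*)=b_{e-1}$. Since the matrices only grow within an epoch, $\mathbb EB_V(a^*)\ge b_e$.

Each slot is closed with probability at least $1/2$, so $\mathbb EB_V(\hat a_t)\le2\,\mathbb EB_V(a_t)$. Any two means differ by at most $2M_1$, so $\mathbb E[r(\hat a_t)-r(a_t)]\le M_1\langle c,p\rangle$. Apart from the failure term, (7) therefore bounds the expected regret of round $t$ by
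$$M_1\langle c,p\rangle+8\,\mathbb EB_V(a_t)+2b_{e-1}-4b_e.$$
The last two terms telescope:
$$\sum_{e\ge1}2^e(2b_{e-1}-4b_e)=4\sum_{e\ge1}(2^{e-1}b_{e-1}-2^eb_e)\le4b_0\lesssim\|c\|_1.$$

We have $B_V(a_t)=M_1\xi\sum_kc_kw_{t,k}$ and $\xi\lesssim\sqrt L$. In each epoch, bound the first main round trivially and apply Proposition 4.7 with $\tau=1,2,4,\dots,2^{e-1}$. There are $O(L^2)$ blocks in all, and their values of $\sqrt\tau$ sum to $O(\sqrt T)$. The widths thus contribute at most a constant times
$$L^{3/2}\Big[\sqrt{dNT}\,\Gamma(n)+\sqrt{(N+Kn)T}\,\Gamma(s)\Big]+L^{5/2}\|c\|_1.$$
The random rounds cost $O(LT_0\|c\|_1)$, and $T_0\lesssim LN(1+M_2^2d)/(K\lambda_0)$. Adding these terms proves the theorem. ∎

### A.4 Proof of Lemma 4.6

Let $u$ be uniform on $\{u_1,\dots,u_K\}$. Its variance is at least $1/16$, and its mean lies in $[0,1/4]$. Using $(a+b)^2\ge b^2/4-a^2/3$,
$$\mathbb E(\alpha u+\beta^\top X)^2\ge\Big(\frac1{16}-\frac1{48}\Big)\alpha^2+\frac{\lambda_0}4\|\beta\|^2\ge\frac{\lambda_0}{24}\|(\alpha,\beta)\|^2.$$
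So in the random rounds of the previous epoch, each item has expected design matrix at least $3\Lambda I$. By Lemma C.1, all these matrices are at least $\Lambda I$, except with probability $N(d+1)e^{-L}$. The full design of item $j$ in that epoch then dominates $\bar V_j\succeq\Lambda I$.

The lists of that epoch are determined by earlier epochs, its own contexts and its own random draws. Condition on these and on $X_t$. The design is now fixed, and the outcomes are independent. Lemma C.2 gives
$$|z_k(X_t)^\top(\hat\theta_j-\theta_j)|\le\xi\|z_k(X_t)\|_{\bar V_j^{-1}}\quad\text{for all }j,k,$$
except with probability $2NK(3T+d+2)e^{-L}$. The two failure probabilities sum to at most $1/T$. The Lipschitz properties of $f$ and of the reward finish the proof. ∎

### A.5 Proof of Proposition 4.7

**Two potentials.** Let $W_j$ be the lower right $d\times d$ block of $V_j$. For a display of item $j$ with width $w=w_{t,k}\le1$, put
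$$\pi=\|X_t\|_{W_j^{-1}}\le w,\qquad\rho=\sqrt{w^2-\pi^2}.$$
The update multiplies $\det V_j$ by $1+w^2$ and $\det W_j$ by $1+\pi^2$. It therefore multiplies $\det V_j/\det W_j=1/(V_j^{-1})_{11}$ by at least $1+\rho^2/2$. This ratio and all eigenvalues of $V_j$ stay in $[\Lambda,\Lambda+2T]$. Since $\log(1+x)\ge x/2$ on $[0,1]$, the displays of any one item in the epoch satisfy
$$\sum w^2\le4dL,\qquad\sum\rho^2\le4L.\tag{8}$$

**The effect of nominations.** Suppose $n>0$. Put
$$Q=\sum_kp_k\,\mathbb E[z_k(X)z_k(X)^\top],\qquad\bar u=\frac1n\sum_kp_ku_k,\qquad\bar z(x)=(\bar u,x).$$
For $\theta=(\alpha,\beta)$,
$$\theta^\top Q\theta=s\alpha^2+n\,\mathbb E(\theta^\top\bar z(X))^2.\tag{9}$$
Let $\lambda(x)=\bar z(x)^\top\mathbb E[\bar z\bar z^\top]^{+}\bar z(x)$, where $+$ denotes the pseudoinverse. Then $\mathbb E\lambda(X)\le d+1$. Almost every $\bar z(x)$ lies in the range of $\mathbb E[\bar z\bar z^\top]$, so
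$$(\theta^\top\bar z(x))^2\le\lambda(x)\,\theta^\top Q\theta/n\quad\text{for all }\theta.\tag{10}$$

Let $S_j$ be the sum of $z_k(X_t)z_k(X_t)^\top$ over the pairs $(t,k)$ with $t\le\tau$ in which $j$ is nominated for slot $k$. The rounds contribute i.i.d. terms between $0$ and $I$, and $\mathbb ES_j=\tau Q/(2N)$. By Lemma C.1, with probability at least $1-1/T$,
$$S_j+\Lambda I\succeq\frac\tau{4N}Q\quad\text{for all }j.$$
The complement contributes at most $\|c\|_1$ to the expectation, so we work on this event.

Every nominee is displayed. Its position coordinate differs from the nominated one only in a collision, and then by at most $1$. Let $C_j$ count the collisions of $j$ in the first $\tau$ rounds. In every later round,
$$\frac\tau{4N}\theta^\top Q\theta\le\theta^\top(S_j+\Lambda I)\theta\le2\theta^\top V_j\theta+2\alpha^2C_j.$$
Call $j$ *light* if $C_j\le\tau s/(16N)$, and *heavy* otherwise. By (9), the inequality
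$$\theta^\top Q\theta\le\frac{16N}\tau\,\theta^\top V_j\theta$$
holds for all $\theta$ when $j$ is light. For every $j$ it holds when $\alpha=0$. Now use (9), (10) and $|\theta^\top z_k(x)|\le|\theta^\top\bar z(x)|+|\alpha|$. Taking suprema over $\theta^\top V_j\theta\le1$ gives
$$\pi\le\eta_t\ \text{ for all items},\qquad w\le\eta_t+\eta'\ \text{ for light items},\tag{11}$$
where
$$\eta_t=4\sqrt{\frac{N\lambda(X_t)}{\tau n}},\qquad\eta'=4\sqrt{\frac N{\tau s}}.$$

A round has at most $nK/(2N)$ collisions in expectation. The number $Z$ of heavy items therefore satisfies
$$\mathbb E[sZ]\le\frac{16N}\tau\,\mathbb E\sum_jC_j\le8Kn.\tag{12}$$

**Summation.** Split each width as $w=w'+w''$ with $w'=\min\{w,\eta_t\}$. By (11), we always have $w''\le w-\pi\le\rho$, and $w''\le\eta'$ for light items. If $n=0$ or $s=0$, the corresponding $\eta$ is taken to be infinite, and the terms below with a factor $\sqrt n$ or $\sqrt s$ are absent.

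All sums now run over $\tau<t\le2\tau$ and $k\in[K]$. By (2) with $\nu=n$, Cauchy–Schwarz and (8),
$$\sum c_kw'\le\Gamma(n)\Big[\sum\frac w{\sqrt k}+\sqrt n\sum\frac{\eta_t}k\Big]\le\Gamma(n)\Big[2L\sqrt{dN\tau}+4L\sqrt{\frac N\tau}\sum_t\sqrt{\lambda(X_t)}\Big].$$
The expectation of the right side is $\lesssim L\sqrt{dN\tau}\,\Gamma(n)$.

In the same way, using (2) with $\nu=s$ and $\sum_kk^{-2}\le2$,
$$\begin{aligned}\sum c_kw''&\le\Gamma(s)\Big[\sum\frac\rho{\sqrt k}+\sqrt s\sum_{\rm light}\frac{\eta'}k+\sqrt s\sum_{\rm heavy}\frac\rho k\Big]\\&\le\Gamma(s)\Big[2L\sqrt{N\tau}+4L\sqrt{N\tau}+\sqrt{8\tau LsZ}\Big].\end{aligned}$$
By (12) and Jensen's inequality, its expectation is $\lesssim L\sqrt{(N+Kn)\tau}\,\Gamma(s)$. ∎

### A.6 Proof of Proposition 4.4

Use Family E, and work on the event that the indices are valid. Suppose that a foreign item $j$ is shown in slot $k$ at a time $t>T_1$. Some staple is then off the list. Since $c_k>0$ and the list maximizes the weighted index, $U_t(j,k)\ge f(0)$. Hence
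$$\chi\|z_k(X_t)\|_{V_{t,j}^{-1}}\ge\kappa/16.$$
Each such display multiplies $\det V_{t,j}$ by at least $1+\kappa^2/(16\chi)^2$, and this determinant never exceeds $(1+T)^{d+1}$. So each item has $O((1+\chi^2)d\log T)$ such displays.

Adding the first $T_1$ rounds and the failure event,
$$T\,n(p)\le KT_1+T+O\big((1+\chi^2)dN\log T\big)\le CT,$$
where $C$ depends only on $\kappa$. Lemma A.1(b) with $\nu=C$ and the best $m$ gives regret $\gtrsim\sqrt{dNT}\,\Gamma(C)$. Finally, $\Gamma(C)\ge\Gamma(0)/\sqrt{1+C}$. ∎

## B Technical Proofs for Small Catalogues

*Proof of Proposition 4.5.* We drop the factor $\kappa$, so that the reward is the weighted sum of scores. Take any admissible context law with a constant coordinate. The scores below depend only on the item and the slot.

**A base instance.** Let $\eta=1/(8K^3)$. Items $j>\ell$ have score $-1$. Item $j\le\ell$ has score
$$b_j+\frac{j(k-1)}{4K^2}\in[0,1/2],\qquad b_j=\frac{\eta\,j(j-1)}{1-1/K}.$$
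Suppose the top $\ell$ entries of $a$ form a permutation of $[\ell]$, and put $J(a)=\sum_{k\le\ell}(a_k-k)^2$. Since $\sum_{k\le\ell}ka_k=\sum_{k\le\ell}k^2-J(a)/2$,
$$r(a)=\text{const}-\eta\,[J(a)-a_1(a_1-1)].$$
The integers $a_k-k$ for $2\le k\le\ell$ sum to $1-a_1$. Hence $J(a)\ge(a_1-1)^2+(a_1-1)=a_1(a_1-1)$. Equality holds when one item of the identity order is moved to the front.

Now let $a$ be any list, with $o$ items from outside $[\ell]$ in its top $\ell$ slots. Replacing them by the missing items of $[\ell]$ gives a list $a'$ and gains at least $o/K$. Thus every $j\le\ell$ heads an optimal list. Writing $\Delta$ for the regret of a list, we also have $\Delta(a)\ge\Delta(a')+o/K$. It follows that
$$\sum_{k:\,a_k\le\ell}\frac{(a_k-k)^2}{K^2}\le\frac{J(a')}{K^2}+o\le1+8K\Delta(a).\tag{13}$$
We may assume that the regret on this instance is at most $\sqrt{KT}\le T/K$. The left side of (13), summed over all rounds, then has expectation at most $9T$.

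**Alternatives.** For each $j$ with $K/4+1\le j\le\ell$, form an alternative by adding $\epsilon(j-k)/K$ to the score of item $j$ in slot $k$. There are at least $K/8$ alternatives. By (1) and (13), the average divergence from the base law to theirs is at most $36M_1\epsilon^2T/K$.

Take $\epsilon=\epsilon_1\sqrt{K/T}$ with $\epsilon_1=\min\{1/2,(288M_1)^{-1/2}\}$. The average total variation distance is then at most $1/4$. Under the base instance, these items head the list in at most a fraction $8/K\le1/2$ of the rounds on average. So for some $j$, under alternative $j$, item $j$ heads the list in at most $3T/4$ rounds in expectation.

Under that alternative, the best list headed by $j$ gains at least $\epsilon/4$. A list not headed by $j$ gains at most $\epsilon/K\le\epsilon/16$. The regret is therefore at least $3\epsilon T/64\gtrsim\sqrt{KT}$. ∎

## C Supporting Lemmas

**Lemma C.1.** Let $S$ be a sum of independent random matrices of size $d+1$, each between $0$ and $I$. With probability at least $1-(d+1)e^{-L}$,
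$$S+\Lambda I\succeq\tfrac12(\mathbb ES+\Lambda I).$$

*Proof.* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent matrices of size $d+1$ lie between $0$ and $RI$ and their sum has mean $I$, then the sum dominates $I/2$ except with probability $(d+1)e^{-1/(8R)}$.

Split $\Lambda I$ into deterministic summands at most $I$, and conjugate all summands by $(\mathbb ES+\Lambda I)^{-1/2}$. The bound applies with $R=1/\Lambda\le1/(8L)$. ∎

**Lemma C.2.** Fix $z$, and fix $z_1,\dots,z_m$ of norm at most $1$ with $D=\sum_iz_iz_i^\top\succeq\Lambda I$. Let $Y_i=f(\theta^\top z_i)+\varepsilon_i$, with independent centered $\sigma^2$-sub-Gaussian noise. With probability at least $1-2(m+d+2)e^{-L}$, the solution $\hat\theta$ of the equation in step 3 satisfies
$$|z^\top(\hat\theta-\theta)|\le\xi\|z\|_{D^{-1}}.$$

*Proof.* The solution exists and is unique, since it minimizes a strongly convex function. Put
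$$\delta=\hat\theta-\theta,\qquad\zeta=\sum_i\varepsilon_iz_i,\qquad F=\sum_if'(\theta^\top z_i)z_iz_i^\top\succeq\kappa D,\qquad\xi_0=\xi/2.$$
Note that $F^{-1}DF^{-1}\preceq\kappa^{-2}D^{-1}$.

Apply the sub-Gaussian tail bound to $y^\top F^{-1}\zeta$ for $y\in\{z,z_1,\dots,z_m\}$, and to each coordinate of $D^{-1/2}\zeta$. With the stated probability, all these $y$ satisfy
$$|y^\top F^{-1}\zeta|\le\xi_0\|y\|_{D^{-1}},\qquad\text{and}\qquad\|\zeta\|_{D^{-1}}\le\kappa\xi_0\sqrt{d+1}.$$

Multiplying the estimating equation by $\delta$ gives $\kappa\|\delta\|_D^2\le\delta^\top\zeta$. Hence $\|\delta\|_D\le\xi_0\sqrt{d+1}$. By Taylor's theorem, $F\delta=\zeta-\sum_iq_iz_i$ with $|q_i|\le M_2(z_i^\top\delta)^2/2$. Cauchy–Schwarz then gives
$$|y^\top\delta|\le(\xi_0+\|q\|_2/\kappa)\,\|y\|_{D^{-1}}.\tag{14}$$
Use (14) with $y=z_i$, for which $\|z_i\|_{D^{-1}}\le\Lambda^{-1/2}$:
$$\frac{\|q\|_2}\kappa\le\frac{M_2}{2\kappa}\|\delta\|_D\max_i|z_i^\top\delta|\le\frac{M_2\xi_0\sqrt{d+1}}{2\kappa\sqrt\Lambda}\Big(\xi_0+\frac{\|q\|_2}\kappa\Big)\le\frac12\Big(\xi_0+\frac{\|q\|_2}\kappa\Big).$$
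Thus $\|q\|_2/\kappa\le\xi_0$, and (14) with $y=z$ proves the lemma. ∎
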